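# Random-walk domination beyond $1-1/e$: a better approximation and its limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yu, Huang and Cheng introduced two random-walk domination problems and proved that the greedy algorithm approximates both within $1-1/e$. We improve this factor on every undirected graph. If $\kappa$ is the ratio of the maximum degree to the minimum degree, our randomized polynomial-time algorithm achieves $1-1/e+\Omega(1/\log^3(2\kappa))$, for every budget $k$ and walk length $L$. The gain is $\Omega(1/\log^3 n)$ on all $n$-node graphs, and it is a constant on regular graphs and on graphs of bounded degree. The algorithm places $O(\log(2\kappa))$ checkpoints on each walk and uses them to strengthen and round a linear program. We also prove that the gain must vanish as $\kappa$ grows: any fixed improvement on $1-1/e$ is NP-hard once the degree bound and the walk length are large enough constants.

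## 1 Introduction

Suppose that every node of a graph starts a random walk of $L$ steps. How well can we choose $k$ targets so that the walks reach them early, or so that many walks reach them at all? These are the two random-walk domination problems of Li et al. [13], who obtained the factor $1-1/e$ from submodularity. Can the structure of a random walk give more? We show that it can, and that the amount depends on how unequal the degrees are.

### 1.1 Motivation

**The coverage barrier:** The problems were proposed as models for placing items, advertisements and P2P resources [13]. Both are instances of maximum coverage, with walks as the elements to be covered. Since $1-1/e$ is optimal for general coverage [6], an improvement has to use a special property of walks.

**Retracing a walk:** Greedy is at its worst only if almost no walk meets two optimal targets. On an undirected graph, however, a walk can retrace its steps from one target and then find another. Unequal degrees can obstruct this, but only at logarithmically many places along the walk. Our algorithm exploits those places.

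### 1.2 Our main contributions

Our main result, Theorem 3.1, gives the factor
$$1-\frac1e+\frac{c}{\log^3(2\kappa)},\qquad \kappa=\frac{d_{\max}}{d_{\min}}<n,$$
for both problems, where $c>0$ is an absolute constant. There is no restriction on the graph, on $k$ or on $L$. Theorem 4.1 complements it by ruling out a gain that is independent of $\kappa$. The constant $c$ is very small, and the running time is polynomial rather than linear.

After reviewing related work, we fix notation in Section 2. Section 3 presents the algorithm, Section 4 states the hardness result, and Section 5 concludes. The hardness proofs are in the Appendix.

### 1.3 Related work

The factor in [13] comes from the greedy theorem of Nemhauser et al. [16]. The same factor is obtained for weighted random-walk domination [14], for discounted hitting probabilities [2] and for intercepting Markovian evaders [7]. Two general refinements are available. Greedy achieves $1-(1-1/k)^k$, and pipage rounding [1] on sampled walks approaches $1-(1-\frac1{L+1})^{L+1}$. These gain only $\Theta(1/k)$ and $\Theta(1/L)$. We know of no earlier gain independent of $k$ and $L$, even on cubic graphs. Closest in spirit is the theorem of Khanna and Lucier [9] that greedy beats $1-1/e$ for undirected independent cascades, which are a different model.

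Our rounding combines min-wise hashing [4], clustering before rounding as in facility location [5], and dependent rounding [18].

On the negative side, Johnson and Gutfraind [8] prove NP-hardness for one Markovian evader and note that $1-1/e$ is optimal for arbitrarily many evaders, each with its own chain. Here all walks share one unweighted undirected graph. Our reduction starts from the Unique Games Theorem [17] and follows the long-code method of [10, 15]. Tests based on shifting coordinates appear in work on cutting paths [12, 19].

## 2 Problems Statement

Let $G$ be a simple undirected graph with $n$ nodes, none of them isolated, and let $d(v)$ be the degree of $v$. Let $1\le k\le n$ and $L\ge1$. We write $\Pr_v$ and $\mathbb E_v$ for the simple random walk $X_0,X_1,\dots$ from $v$, and put $\tau_S=\min\{t\ge0:X_t\in S\}$. Subject to $|S|\le k$, the two problems of [13] are as follows.

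**Problem (1):** Maximize $F_1(S)=\sum_v\big(L-\mathbb E_v\min\{\tau_S,L\}\big)=\sum_{\ell=0}^{L-1}\sum_v\Pr_v[\tau_S\le\ell]$.

**Problem (2):** Maximize $F_2(S)=\sum_v\Pr_v[\tau_S\le L]$.

We treat them together. Let $\lambda_\ell$ be the sum, over all starting nodes, of the laws of $(X_0,\dots,X_\ell)$. For Problem (1) set $F=F_1/L$ and $\lambda=\frac1L\sum_{\ell<L}\lambda_\ell$. For Problem (2) set $F=F_2$ and $\lambda=\lambda_L$. In both cases
$$F(S)=\lambda(\text{the walk visits }S).$$
The word *mass* refers to $\lambda$. The total mass is $n$, and the optimum satisfies $\mathrm{OPT}\ge k$. The *state* of a walk of length $\ell$ at time $t$ is $(X_t,t,\ell)$.

Reversibility says that a path from $u$ to $v$ has $d(v)/d(u)$ times the probability of its reversal. Hence, for $t\le\ell$,
$$\lambda_\ell(X_t=v)=d(v)f_t(v),\qquad f_t(v):=\mathbb E_v\Big[\frac1{d(X_t)}\Big]\in\Big[\frac1{d_{\max}},\frac1{d_{\min}}\Big].\tag{1}$$

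## 3 The algorithm

Fix an optimal set $S$, which is used only in the analysis. Let $N$ be the number of distinct nodes of $S$ on a walk, and write $\tau=\tau_S$.

### 3.1 When the greedy bound is nearly tight

Let $A_i$ consist of the first $i$ nodes chosen by the exact greedy algorithm. Put $A=A_k$ and $B=A_{\lceil k/100\rceil}$. Greedy increments are non-increasing, so for every node $v$ and every $i\ge1$,
$$F(A_i\cup\{v\})-F(A_i)\le F(A_i)/i.\tag{2}$$

**Lemma 3.1:** *Let $0<\Delta\le10^{-4}$, and suppose that $F(A)<(1-1/e+\Delta)\mathrm{OPT}$. Then*

1. $F(B)\le0.02\,\mathrm{OPT}$;
2. $\lambda(N\ge2)\le7\sqrt\Delta\,\mathrm{OPT}$;
3. *the walks that visit both $A$ and $S$ have mass at least $0.36\,\mathrm{OPT}$.*

*Proof.* Measure mass in units of $\mathrm{OPT}$, and put $g_i=1-F(A_i)$. Submodularity gives $g_{i+1}\le(1-1/k)g_i$. Thus $g_i\ge g_ke^{1-i/k}\ge(1-e\Delta)e^{-i/k}$, and so
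$$F(A_i)\le i/k+3\Delta.$$
Also $1-e\Delta<eg_k\le e^{-1/(2k)}\le1-1/(3k)$, which gives $1/k\le9\Delta$. The first claim follows.

Let $h=\lceil\sqrt\Delta\,k\rceil$, so that $F(A_h)\le2\sqrt\Delta$. By (2), the marginal gains over $A_h$ of the nodes of $S$ sum to at most $kF(A_h)/h\le1+3\sqrt\Delta$. This sum is the integral of $N$ over the walks that avoid $A_h$, so it is at least $1+\lambda(N\ge2)-2F(A_h)$. This proves the second claim.

Finally, (2) gives $F(A\cup S)-F(A)\le F(A)\le0.64$, which proves the third. □

### 3.2 Checkpoints and nominations

Call a state $(v,t,\ell)$ *hot* if $\Pr_v[\tau_A\le\ell-t]\ge1/10$. Let $\sigma$ be the first time at which the walk is in a hot state, or $\infty$ if there is none. By the Markov property at $\sigma$,
$$\lambda(\sigma<\infty)\le10F(A)\le10\,\mathrm{OPT}.\tag{3}$$

Let $J=\lceil\log_{3/2}(100\kappa)\rceil$. For a walk of length $\ell$, define
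$$b_0=\ell+1,\quad b_{i+1}=\lfloor2b_i/3\rfloor,\quad t_i=\ell+1-b_i,\quad r(t)=\lfloor(\ell-t)/3\rfloor.$$
Then $t_{i+1}=t_i+r(t_i)+1$, and $t+r(t)$ is non-decreasing in $t$.

**Definition 3.1:** A time $t\in[\sigma,\ell]$ is a *checkpoint* if at least one of the following holds:

- $t=\sigma$;
- $t\in\{t_0,\dots,t_{J-1}\}$;
- $\lfloor\log_2f_t(X_t)\rfloor$ is strictly smaller than at all earlier times.

Successive checkpoints are stopping times. By (1), a walk has at most
$$K=\lceil\log_2\kappa\rceil+J+3=O(\log(2\kappa))$$
of them. If a node $v$ is first visited at or after time $\sigma$, let $z(v)$ be the state at the last checkpoint at or before that visit.

Our relaxation lets every state nominate one node, possibly fractionally. It has variables $x_v$ for nodes and $y_{z,v}$ for state-node pairs, subject to
$$0\le y_{z,v}\le x_v\le1,\qquad\sum_vx_v\le k,\qquad\sum_vy_{z,v}\le1\ \text{ for every state }z.\tag{4}$$
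The *weight* $x(C)$ of a node set $C$ is the sum of its $x_v$. For a walk, let $W$ be the weight of its node set. Put $c_v=y_{z(v),v}$ when $z(v)$ is defined, and $c_v=0$ otherwise. Let $V=\sum_vc_v$. Both $W$ and $V$ are linear in the variables. Define
$$\Phi(x)=\int\min\{1,W\}\,d\lambda,\qquad\Psi(y)=\int_{\text{walks avoiding }B}\min\{1,V\}\,d\lambda.$$

The next lemma says that when greedy does badly, checkpoints often predict which optimal node the walk will hit.

**Lemma 3.2:** *Let $\Delta=10^{-14}K^{-2}$. If $F(A)<(1-1/e+\Delta)\mathrm{OPT}$, then some solution of (4) has $\Phi(x)=\mathrm{OPT}$ and $\Psi(y)\ge\mathrm{OPT}/5$.*

*Proof.* For a state $z=(v,t,\ell)$ and $s\in S$, let
$$\pi_z(s)=\Pr_v[\tau\le r(t),\ X_\tau=s],$$
and extend $\pi_z$ additively to subsets of $S$. Choose $s(z)\in S$ maximizing $\pi_z$. Let $x$ be the indicator of $S$, let $y_{z,s(z)}=1$, and set all other entries of $y$ to zero. This solves (4), and $\Phi(x)=\mathrm{OPT}$. We bound $\Psi$ in four steps.

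*Step 1: many hits come at or after $\sigma$.* If $\tau<\sigma$, the walk has not visited $A$ by time $\tau$, and it does so later with probability less than $1/10$. By Lemma 3.1(3),
$$\lambda(\sigma\le\tau\le\ell)\ge0.26\,\mathrm{OPT}.$$

*Step 2: few hits are late.* Let $\mu$ be the measure on walks that gives the starting node $v$ weight $d(v)/d_{\min}$. It is stationary, and $\lambda_\ell\le\mu\le\kappa\lambda_\ell$ on walks of length $\ell$. By stationarity, $\mu(\tau=t)$ is non-increasing in $t$. Hence
$$\lambda_\ell(t_J\le\tau\le\ell)\le\frac{b_J}{\ell+1}\,\mu(\tau\le\ell)\le\frac{\lambda_\ell(\tau\le\ell)}{100}.$$
Call a walk *timely* if $\sigma\le\tau<t_J$. Timely walks have mass at least $0.25\,\mathrm{OPT}$.

On a timely walk, write $s=X_\tau$ and $z=z(s)$, and let $t$ be the time of $z$. Definition 3.1 gives
$$\tau-t\le r(t),\qquad f_{t'}(X_{t'})\le2f_\tau(s)\ \text{ for some }t'\le t.\tag{5}$$
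For the first inequality, take $i<J$ with $t_i\le\tau<t_{i+1}$. Then $t\ge t_i$, so $\tau\le t_i+r(t_i)\le t+r(t)$. The second holds because $\lfloor\log_2f\rfloor$ reaches no new minimum along the walk during $(t,\tau]$.

*Step 3: retracing.* Put $p=1/(1000K)$. Call a timely walk *exposed* if $\pi_z(S\setminus\{s\})\ge p$. This forces $t<\tau$. We claim that
$$\lambda(\text{exposed})\le(2+4/p)\,\lambda(N\ge2).\tag{6}$$

Call a state $(s,m,\ell)$ with $s\in S$ *quiet* if $\Pr_s[\tau_{S\setminus\{s\}}\le\ell-m]\le1/2$. The walks whose first visit to $S$ is in a state that is not quiet have mass at most $2\lambda(N\ge2)$.

A *switch* is a visit to a quiet state such that the next visit to $S$ occurs by time $\ell$ and is to a different node. A switch is complete at that next visit. After the $i$-th switch is complete, a further switch requires the walk to be in a quiet state and, after the first such state, to visit a different node of $S$. This has conditional probability at most $1/2$. A first switch implies $N\ge2$. Therefore
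$$\int(\text{number of switches})\,d\lambda\le2\lambda(N\ge2).\tag{7}$$

Fix a quiet state $(s,m,\ell)$, and let $Y$ be a random walk from $s$. Let $j_1$ be the first $j\in[1,m]$ such that
$$Y_1,\dots,Y_j\notin S,\qquad j\le r(m-j),\qquad\pi_{(Y_j,\,m-j,\,\ell)}(S\setminus\{s\})\ge p.$$
Let $j_2$ be the first $j\in[j_1,m]$ with $f_{m-j}(Y_j)\le2f_m(s)$. Each is a stopping time, set to $\infty$ if no such $j$ exists.

If an exposed walk has $\tau=m$ and $X_m=s$, then by (5) both times are finite for its reversal $Y_j=X_{m-j}$. By reversibility, the Markov property at $j_2$, and (1), these walks have $\lambda_\ell$-measure at most
$$d(s)\,\mathbb E_s\Big[\frac{\mathbf 1\{j_2<\infty\}}{d(Y_m)}\Big]=d(s)\,\mathbb E_s\big[\mathbf 1\{j_2<\infty\}f_{m-j_2}(Y_{j_2})\big]\le2\lambda_\ell(X_m=s)\Pr_s[j_1<\infty].$$

Now regard $Y$ as the future of a walk that is at $s$ at time $m$. If $j_1<\infty$, then with probability at least $p$ the next visit to $S$ is to another node and takes at most $r(m-j_1)$ further steps. There is time for this, because
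$$m+j_1+r(m-j_1)\le(m-j_1)+3r(m-j_1)\le\ell.$$
So the switches at $(s,m,\ell)$ have $\lambda_\ell$-measure at least $p\,\lambda_\ell(X_m=s)\Pr_s[j_1<\infty]$. Comparing the two bounds, summing over quiet states and applying (7) proves (6). By Lemma 3.1(2), exposed walks have mass at most $0.01\,\mathrm{OPT}$.

*Step 4: wrong nominations.* Suppose that a timely walk is not exposed and that $s\ne s(z)$. Then $\pi_z(s)\le\pi_z(s(z))\le\pi_z(S\setminus\{s\})<p$, so $\pi_z(S)<2p$. Nevertheless, by (5), the walk hits $S$ within $r(t)$ steps of this checkpoint. Apply the Markov property at each of the at most $K$ checkpoints. By (3), such walks have mass at most $2pK\cdot10\,\mathrm{OPT}=0.02\,\mathrm{OPT}$.

Every remaining timely walk has $s=s(z)$, and hence $V\ge1$. Discarding those that visit $B$ leaves
$$\Psi(y)\ge(0.25-0.01-0.02-0.02)\,\mathrm{OPT}=\mathrm{OPT}/5.\qquad\square$$

### 3.3 Rounding

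We use dependent rounding [18] in the following form. Given items with weights $w_i\in[0,1]$ whose sum is at most $k$, one can select at most $k$ items in polynomial time so that every set $I$ of items is missed with probability at most $\prod_{i\in I}(1-w_i)$. (A dummy item makes the sum an integer.)

Given a solution of (4), call a walk *good* if it avoids $B$, has $\sigma<\infty$, and has $W\le2$.

**Algorithm 1: Round($x$)**

1. Draw $n$ independent walks from $\lambda/n$.
2. Go through the good ones in order. The nodes of each that are not yet in a cell form a new *cell*. At the end, every remaining node forms a cell by itself.
3. For each cell $C$ with $x(C)>0$, create two items of weight $x(C)/2$. Label each item independently, using the node $v\in C$ with probability $x_v/x(C)$.
4. Apply dependent rounding, and return the set $T$ of labels of the selected items.

Every cell has weight at most 2. So the item weights lie in $[0,1]$, and $|T|\le k$.

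**Lemma 3.3:** *There is an absolute constant $c_1>0$ such that every solution of (4) with $\Psi(y)\ge\mathrm{OPT}/20$ satisfies*
$$\mathbb E\,F(T)\ge(1-1/e)\,\Phi(x)+c_1\mathrm{OPT}/K^3.$$

*Proof.* Fix the cells and a walk with node set $\omega$, and let $Q=\sum_Cx(C\cap\omega)^2$. The probability that $T$ misses $\omega$ is at most
$$\prod_C\big(1-x(C\cap\omega)/2\big)^2\le e^{-W-Q/4}.$$
The probability of hitting $\omega$ therefore exceeds $(1-1/e)\min\{1,W\}$ by at least $1/5$ if $W>2$, and by at least $Q/50$ if $W\le2$. We are done if $\lambda(W>2)\ge\mathrm{OPT}/100$. So assume otherwise. It suffices to show that $\mathbb E\int_{\rm good}Q\,d\lambda=\Omega(\mathrm{OPT}/K^3)$.

Let $I(u,v)$ be the mass of the good walks that visit both $u$ and $v$. Let $U$ be the mass of the good walks that visit at least one of them. Good walks avoid $B$, so (2) gives $U\le200\,\mathrm{OPT}/k$. The two nodes share a cell whenever the first good sample containing either contains both. For $U>0$, this has probability
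$$\frac{I(u,v)}U\big(1-(1-U/n)^n\big)\ge\frac{I(u,v)}{1+U}\ge\frac{k\,I(u,v)}{201\,\mathrm{OPT}}.$$
Summing over ordered pairs, including $u=v$, we obtain
$$\mathbb E\int_{\rm good}Q\,d\lambda\ge\frac k{201\,\mathrm{OPT}}\sum_{u,v}x_ux_vI(u,v)^2.\tag{8}$$

On a given walk, call $(u,v)$ *linked* if $z(u)=z(v)$ and $u$ is first visited no later than $v$. There are at most $K$ checkpoints, so $\sum_{\rm linked}c_uc_v\ge V^2/(2K)$. Our assumptions give $\int_{\rm good}V\,d\lambda\ge\mathrm{OPT}/100$. By (3) and Cauchy–Schwarz,
$$\int_{\rm good}\sum_{\rm linked}c_uc_v\,d\lambda\ge5\cdot10^{-6}\,\mathrm{OPT}/K.\tag{9}$$

We next show that much of (9) comes from a sparse set of pairs. Let $\psi(u,v)$ be the probability that an unbounded walk from $u$ reaches $v$, and that the nodes visited up to and including this first arrival have weight at most 2. Then $\sum_vx_v\psi(u,v)\le2$ for every $u$. Put $\beta=10^{-7}/K$, and call $(u,v)$ *close* if $\psi(u,v)\ge\beta$. It follows that
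$$\sum_{\rm close}x_ux_v\le2k/\beta.\tag{10}$$

To bound the contribution of the other pairs, condition on the walk up to its first visit to $u$. This determines $z(u)$ and $c_u$. The conditional probability that the walk is good and $(u,v)$ is linked is at most $\psi(u,v)$. It is zero if the prefix already has weight more than 2. For a linked pair, $c_v=y_{z(u),v}$, and these numbers sum over $v$ to at most 1. Hence the pairs that are not close contribute to (9) at most
$$\beta\int\sum_uc_u\mathbf 1\{\text{the prefix through }u\text{ has weight}\le2\}\,d\lambda\le2\beta\,\lambda(\sigma<\infty)\le2\cdot10^{-6}\,\mathrm{OPT}/K.$$
Since $c_v\le x_v$, we conclude that $\sum_{\rm close}x_ux_vI(u,v)\ge3\cdot10^{-6}\,\mathrm{OPT}/K$. Cauchy–Schwarz and (10) now give
$$\sum_{u,v}x_ux_vI(u,v)^2\ge\frac\beta{2k}\Big(\frac{3\cdot10^{-6}\,\mathrm{OPT}}K\Big)^2.$$
Substituting this into (8) completes the proof. □

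### 3.4 The complete algorithm

The functions $\Phi$ and $\Psi$ involve exponentially many walks, so we estimate them from a sample. Let $\xi=\min\{c_1,1\}/(100K^3)$. The system (4) has $D=O(n^2L^2)$ variables. Both integrands lie in $[0,1]$ and are $D$-Lipschitz in the maximum norm.

Apply Hoeffding's inequality and a union bound to a grid of spacing $\xi/(4nD)$ in $[0,1]^D$. It follows that polynomially many samples from $\lambda/n$ give empirical versions $\hat\Phi,\hat\Psi$ that, with probability at least $1-\xi$, are within $\xi$ of $\Phi,\Psi$ everywhere.

**Algorithm 2: The checkpoint algorithm**

1. Run the exact greedy algorithm to obtain $A$ and $B$. Compute the hot states and the values $f_t(v)$.
2. Maximize $\hat\Phi(x)$ subject to (4) and $\hat\Psi(y)\ge F(A)/10$. If this is infeasible, return $A$.
3. Let $T=\text{Round}(x)$, using fresh randomness. Return the better of $A$ and $T$.

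**Theorem 3.1:** *There is an absolute constant $c>0$ with the following property. For Problem (1) and Problem (2), and for all $G$, $k$ and $L$, Algorithm 2 returns at most $k$ nodes whose expected objective value is at least*
$$1-\frac1e+\frac c{\log^3(2\kappa)}$$
*times the optimum.*

*Proof.* Take $\Delta$ from Lemma 3.2. If $F(A)\ge(1-1/e+\Delta)\mathrm{OPT}$, the set $A$ suffices.

Otherwise, suppose that the estimates are accurate, and recall that $\mathrm{OPT}\ge1$. The solution from Lemma 3.2 is feasible in line 2. So the computed solution has $\Phi(x)\ge\mathrm{OPT}-2\xi$. Since $F(A)\ge(1-1/e)\mathrm{OPT}$, it also has $\Psi(y)\ge F(A)/10-\xi\ge\mathrm{OPT}/20$.

Apply Lemma 3.3 and allow for the failure probability $\xi$. The expected value is at least $(1-1/e+c_1/K^3-3\xi)\,\mathrm{OPT}$. The theorem follows because $K=O(\log(2\kappa))$. □

**Complexity analysis:** Dynamic programming as in [13] computes $F$, the hot states and $f_t$ exactly, with rationals of polynomial length. Line 2 is a linear program with two auxiliary variables per sampled walk. The total time is polynomial in $n$ and $L$.

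## 4 Hardness

The dependence on $\kappa$ in Theorem 3.1 cannot be removed.

**Theorem 4.1:** *For every $\varepsilon>0$ and every sufficiently large fixed $L$, there is a constant $d_0$ such that the following holds for both problems. On graphs of maximum degree at most $d_0$, it is NP-hard to distinguish $\mathrm{OPT}\ge(1-\varepsilon)n$ from $\mathrm{OPT}\le(1-1/e+\varepsilon)n$.*

The proof passes through *networks*. A network is a finite acyclic Markov chain with rational transition probabilities, one source and one sink, in which some of the other states are *marked*. Its *depth* is the largest number of states on a path. For a set $S$ of marked states, let $N_S$ be the number of them that the walk visits. For values $x_z\in[0,1]$ on the marked states, define
$$\mathrm{cost}(x)=\mathbb E\sum_{z\text{ visited}}x_z,\qquad\mathrm{hit}(x)=1-\mathbb E\prod_{z\text{ visited}}(1-x_z).$$
We identify a set with its indicator. We first obtain a gap for meeting a walk exactly once, and then amplify it.

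**Lemma 4.1:** *For every integer $a\ge2$ there is $\theta\in(0,1)$ such that, on networks of constant depth, it is NP-hard to distinguish:*

- *Yes: some $S$ has $\mathbb E|N_S-1|\le200\theta/a$.*
- *No: every $S$ has $\mathbb E|N_S-1|\ge\theta$.*

**Lemma 4.2:** *For every $\gamma\in(0,1)$, on networks of constant depth, it is NP-hard to distinguish:*

- *Yes: some $S$ has $\mathrm{cost}(S)\le1+2\gamma$ and $\mathrm{hit}(S)\ge1-\gamma$.*
- *No: every $x$ has $\mathrm{hit}(x)\le1-e^{-\mathrm{cost}(x)}+32\gamma\,\mathrm{cost}(x)$.*

The three statements are proved in the Appendix.

## 5 Conclusions

For every fixed degree ratio, both random-walk domination problems admit a factor strictly above $1-1/e$, uniformly in $k$ and $L$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best such factor tends to $1-1/e$ as the ratio grows.

Several questions remain. First, our bounds do not determine the rate of this convergence. Second, the best constant on regular graphs is unknown. Finally, it would be useful to obtain the improvement in nearly linear time.

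## Appendix

Notation is local to each proof.

**Proof of Lemma 4.1:** We use two known results.

*Unique Games Theorem* [17]. For every $\zeta\in(0,1/2)$ there is $R$ such that the following problem is NP-hard. The input is a bipartite graph whose edges carry permutations of $[R]$. A labeling of the vertices by $[R]$ satisfies an edge if its permutation matches the two labels. One must decide whether some labeling satisfies at least a $1-\zeta$ fraction of the edges, or none satisfies more than a $\zeta$ fraction.

*Majority Is Stablest* [15, Theorem 4.4]. For $q\ge2$, $\varrho\in(0,1)$ and $\theta>0$, there are $h,\eta>0$, independent of $R$, with the following property. If $f:\mathbb Z_q^R\to[0,1]$ has mean $\mu$, and all its degree-at-most-$h$ influences are at most $\eta$, then $\mathrm{Stab}_\varrho(f)\le\Gamma_\varrho(\mu)+\theta$. Here $\Gamma_\varrho(\mu)$ is the probability that two $\varrho$-correlated standard Gaussians both lie below their $\mu$-quantile.

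*Construction.* Let $b$ be an integer that is sufficiently large in terms of $a$, and put
$$K=a^2,\quad B=b^2,\quad q=KB,\quad\rho=\frac1{K^3b},\quad\theta=\frac1{50b},\quad\varrho=(1-\rho)^2.$$
Take $h,\eta$ as above, and let $\zeta\le\min\{\rho,\ \theta\eta^2/(4h)\}$.

The walk carries a vertex of the game and a string in $\mathbb Z_q^R$. When it crosses an edge, the coordinates are permuted by that edge's permutation. From the source it chooses a right vertex $w$, with probability proportional to its degree, and a uniform string. It then performs $K$ rounds and moves to the sink. Round $r$ has four steps.

1. Resample each coordinate independently with probability $\rho$.
2. Cross a random incident edge to a left vertex $u$. Call the resulting state $(r,0,u,y)$.
3. For $i=1,\dots,2B$, toss a fair coin in the current state $(r,i-1,u,y)$. On tails, move to $(r,i,u,y)$. On heads, add 1 to every coordinate, and move through a marked state $[r,i,u,y+\mathbf 1]$ to $(r,i,u,y+\mathbf 1)$.
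4. Cross a random incident edge back to the right side.

A state records only the current stage, vertex and string. The network has polynomial size and constant depth. Each crossed edge is uniformly distributed. Conditional on the whole sequence of edges, the string at each stage is uniform.

*Completeness.* Take a labeling that satisfies a $1-\zeta$ fraction of the edges. Let $S$ consist of the marked states whose string is zero in the coordinate that labels $u$.

Except with probability $K(\rho+2\zeta)$, every crossed edge is satisfied and the labeled coordinate is never resampled. Then $N_S$ equals the number $N^*$ of zeros among $Z$ consecutive residues modulo $q$, where the starting residue is uniform and $Z\sim\mathrm{Bin}(2q,1/2)$ is independent of it. We have $\mathbb E|N^*-1|=\mathbb E|Z-q|/q\le q^{-1/2}$. Also $N_S\le K$ always, because $2B\le q$. Hence
$$\mathbb E|N_S-1|\le q^{-1/2}+3K^2\rho\le4/(ab)=200\theta/a.$$

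*Soundness.* Suppose that the game has value at most $\zeta$ and that $\mathbb E|N_S-1|<\theta$. Let $(Z_t)$ be the walk. Let $H(z)$ be the probability of visiting $S$ from $z$, counting $z$ itself. We claim that
$$\mathbb E\sum_{t:\,Z_t\text{ unmarked}}\big(H(Z_{t+1})-H(Z_t)\big)^2\le\theta,\qquad\mathbb E\big[H(Z_\nu)(1-H(Z_\nu))\big]\le\theta\tag{11}$$
for every stopping time $\nu$ at an unmarked state.

Indeed, suppose that $Z_t$ is unmarked and that $j-1$ visits to $S$ have occurred. The Doob martingale of $\mathbf 1\{N_S\ge j\}$ then equals $H(Z_t)$ at time $t$ and $H(Z_{t+1})$ at time $t+1$. The conditional variance of this indicator at time $t$ is $H(Z_t)(1-H(Z_t))$. So both left sides in (11) are at most $\sum_{j\ge1}\mathrm{Var}(\mathbf 1\{N_S\ge j\})\le\mathbb E|N_S-1|$.

Let $f_{r,w}$ be $H$ after step 1 of round $r$ at vertex $w$, viewed as a function of the string. Let $\mu_r$ be its mean at the random vertex $w$ of that round, and put $\mu_{K+1}=0$. Applying both parts of (11) to step 1 gives
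$$\mathbb E[\mu_r-\mathrm{Stab}_\varrho(f_{r,w})]=\mathbb E[f_{r,w}(1-f_{r,w})]+\mathbb E\big[\|f_{r,w}\|_2^2-\mathrm{Stab}_\varrho(f_{r,w})\big]\le2\theta.$$
The quantity averaged on the left is nonnegative for every $w$.

The function $f_{r,w}$ is the average of the permuted functions $H(r,0,u,\cdot)$ over the neighbors $u$ of $w$. Suppose that it has a coordinate with low-degree influence above $\eta$. By convexity, at least an $\eta/2$ fraction of the neighbors have low-degree influence at least $\eta/2$ in the matching coordinate. Each $u$ has at most $2h/\eta$ such coordinates. Label $w$ by its coordinate, and label $u$ by a random one of these. This labeling shows that such vertices $w$ have probability at most $4h\zeta/\eta^2\le\theta$.

For the other vertices we use Majority Is Stablest and the bound
$$\mu(1-\mu)\le\frac3{\sqrt\rho}\big(\mu-\Gamma_\varrho(\mu)\big).$$
This bound follows from the rotation argument of [11]. Rotate one Gaussian into an independent one in $\lceil2/\sqrt\rho\rceil$ equal steps. Consecutive correlations are at least $\varrho$, and we take a union bound on crossing the quantile upward. Altogether,
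$$\mathbb E[\mu_r(1-\mu_r)]\le10\theta/\sqrt\rho.$$

Let $\alpha_r$ and $\alpha_r'$ be the means of $H(r,0,u,\cdot)$ and $H(r,2B,u,\cdot)$ at the left vertex of round $r$. By (11) and Jensen's inequality, $\mathbb E(\mu_r-\alpha_r)^2\le\theta$ and $\mathbb E(\alpha_r'-\mu_{r+1})^2\le\theta$. Also $\mathbb E[1-\mu_1]=\Pr[N_S=0]\le\theta$.

All these bounds tend to zero as $b\to\infty$ with $K$ fixed. So for large $b$, with probability at least $1/2$, we have $\mu_1\ge0.95$, every $\mu_r$ is within $0.05$ of $\{0,1\}$, and all the differences above are at most $0.05$. Since $\mu_{K+1}=0$, some round then has $\alpha_r\ge0.9$ and $\alpha_r'\le0.1$.

Consider the first such round, which is recognized as soon as its left vertex $u$ is chosen. Write $h_i(y)=H(r,i,u,y)$. Let $\bar{\mathbb E}$ denote expectation over the edges and a uniform $y$, restricted to the event that this round exists. By (11), using only the tails transitions for the second bound,
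$$\bar{\mathbb E}[h_i(1-h_i)]\le\theta\ \text{ for each }i,\qquad\sum_{i=1}^{2B}\bar{\mathbb E}(h_i-h_{i-1})^2\le2\theta.$$
On $[0,1]$, the function $g(s)=3s^2-2s^3$ satisfies $|g(s)-s|\le0.1$ and
$$|g(s')-g(s)|\le6s(1-s)|s'-s|+3(s'-s)^2.$$
By Cauchy–Schwarz and $s(1-s)\le1/4$,
$$0.3\le\bar{\mathbb E}[g(h_0)-g(h_{2B})]\le6\sqrt{2B\theta/4}\,\sqrt{2\theta}+6\theta\le12b\theta=0.24.$$
This is a contradiction. □

**Proof of Lemma 4.2:** Apply Lemma 4.1 with $a\ge400/\gamma^2$. Put $\delta=200\theta/a$ and $d=\lceil1/(\theta\gamma)\rceil$, so that $d\delta\le\gamma$. Start with one copy of the network, called the *block* of level 0. For $j=0,\dots,d-2$, replace every marked state of every level-$j$ block by a private copy of the network, which is a block of level $j+1$. The remaining marked states are the blocks of level $d$. The size is polynomial and the depth is constant.

In the Yes case, select a marked state if it and all its ancestors below level 0 occupy positions in $S$. The cost is at most $(1+\delta)^d\le1+2\gamma$. The hitting probability is at least $(1-\delta)^d\ge1-\gamma$.

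In the No case, fix $x$, and let each visited marked state $z$ produce a hit independently with probability $x_z$. The *value* of a block is the probability of a hit inside it, given that it is entered. Consider a block of level less than $d$ with value $p$. Let $p_1,p_2,\dots$ be the values of the children visited on a random passage through it, and put
$$s=\sum_ip_i,\qquad y=1-\prod_i(1-p_i).$$
Then $\mathbb Ey=p$. For any ordering of the children, let $y_i=1-\prod_{j\le i}(1-p_j)$. From $y_i=y_{i-1}+p_i-y_{i-1}p_i$ we obtain
$$s-y=\sum_iy_{i-1}p_i,\qquad y^2\le\sum_ip_i^2+2(s-y).\tag{12}$$

Let $m$ count the visited children with $p_i>p/2$. We claim that
$$(s-y)+(y-p)^2\ge|m-1|\,p^2/16.\tag{13}$$
If $m\ge2$, order those children first, and (12) gives $s-y\ge(m-1)p^2/4$. If $m=0$ and $y\le3p/4$, the square term suffices. If $m=0$ and $y>3p/4$, then $\sum p_i^2\le ps/2$, and (12) gives $s-y\ge\frac25y(y-p/2)\ge3p^2/40$. This proves (13).

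The No condition of Lemma 4.1 gives $\mathbb E|m-1|\ge\theta$. With $\phi(p)=3p+p^2$, the bounds (12) and (13) yield
$$\mathbb E\sum_i\phi(p_i)-\phi(p)\ge\mathbb E(s-y)+\mathrm{Var}(y)\ge\theta p^2/16.$$
Let $Q_j$ be the expected sum of the squared values of the visited blocks of level $j$. Weight the last inequality by the probability of entering the block, and sum over blocks. The left side telescopes, giving $\frac\theta{16}\sum_{j<d}Q_j\le4\,\mathrm{cost}(x)$. So some level $j$ has $Q_j\le64\gamma\,\mathrm{cost}(x)$.

The probability of no hit is $\mathbb E\prod(1-p)$, where the product runs over the visited blocks of that level. A union bound gives $\mathbb E\sum p\le\mathrm{cost}(x)$. Since $0\le e^{-p}-(1-p)\le p^2/2$, Jensen's inequality gives
$$\mathbb E\prod(1-p)\ge\mathbb E\,e^{-\sum p}-Q_j/2\ge e^{-\mathrm{cost}(x)}-32\gamma\,\mathrm{cost}(x).\qquad\square$$

**Proof of Theorem 4.1:** Apply Lemma 4.2 with a small rational $\gamma$, and let $D$ bound the depth. Fix $L\ge10D/\gamma$. Append a path of $L$ unmarked states to the sink, and put $T=D+L$.

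*Step 1: bounded degree.* Round all transition probabilities to multiples of $1/Q$, with $Q$ polynomially large, so that the law of the walk changes by at most $\gamma/T$ in total variation. Costs and hitting probabilities change by at most $\gamma$. Delete unreachable states. Let $\pi(\cdot)$ be the probability of using a state or an arc. Let $M_0$ be a large constant multiple of $Q^T$, so that all the numbers $M_0\pi(\cdot)$ are integers.

Replace each state $z$ by an entry layer, a middle layer and an exit layer, each with $M_0\pi(z)$ states. The middle layer is marked if $z$ was. The moves from entry to middle and from middle to exit each follow a $d$-regular expander whose nontrivial normalized eigenvalues have absolute value at most $\gamma/T$. For a suitable constant $d$, such expanders of every large size can be built in polynomial time [3]. Finally, match exits to entries, using $M_0\pi(\alpha)$ pairs for each old arc $\alpha$. The walk starts at a uniform entry of the source.

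There are at most $3TM_0$ new states, and each is visited with probability $1/M_0$. In-degrees and out-degrees are at most $d$, and the arcs leaving a state are equally likely. A Yes solution carries over by taking whole middle layers.

Conversely, take any $x$ on the new marked states. On each layer, the measure of walks with no hit so far has density in $[0,1]$ relative to $1/M_0$. So replacing one expander step at $z$ by a uniform choice changes $\mathrm{hit}(x)$ by at most $\pi(z)\gamma/T$. The density bound survives such replacements, and making all of them changes $\mathrm{hit}(x)$ by at most $2\gamma$. Afterwards, $x$ has the same cost and hitting probability as its layer averages have in the old network. The gap of Lemma 4.2 therefore persists up to $O(\gamma)$ for costs at most 2, and the Yes solution costs at most $1+3\gamma$.

*Step 2: an undirected graph.* Choose an integer $g\ge\max\{d,10T/\gamma\}$, and let $M=g^{15T+5}$. Let $t(z)\le3T$ be the length of a longest path to the new state $z$. Build a graph as follows.

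- Each state $z$ becomes a set $C_z$ of $M$ nodes if it is marked, and of $gM$ nodes otherwise.
- Each arc $\alpha=(z,z')$ gets sets $A_\alpha$ and $B_\alpha$, with $|A_\alpha|=g^{5t(z)+1}M^2$ and $|B_\alpha|=g^3|A_\alpha|$. Join $C_z$ completely to $A_\alpha$, and $B_\alpha$ completely to $C_{z'}$.
- Partition $A_\alpha\cup B_\alpha$ into complete bipartite graphs, each with $M/g$ nodes in $A_\alpha$ and $g^2M$ nodes in $B_\alpha$.
- For each starting state $z$, attach $M^2$ leaves to every node of $C_z$.

The graph is simple, has polynomial size, and has constant maximum degree. Set $k=\lfloor(1+3\gamma)MM_0\rfloor$.

Outside the final exit layer, every node has at least $g$ times as many forward neighbors as backward neighbors. For $A_\alpha$ and $B_\alpha$ this is immediate. A node of $C_z$ has at least $g^{5t(z)+1}M^2$ forward neighbors and at most $g^{5t(z)}M^2$ backward neighbors. Moreover, there are $gM^3M_0$ leaves and at most $9TM^3M_0$ other nodes.

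Define the *forward walk* to start at a uniform leaf and always choose a uniform forward neighbor. It does not reach the final layer within $L$ steps. The ordinary walk from a uniform node can be coupled to agree with it for $L$ steps, except with probability $(9T+L)/g\le\gamma$.

The forward walk simulates the chain of Step 1, and all its visits to marked sets occur in its first $10D$ steps. Given its route in that chain, its nodes in the sets $C_z$ are independent and uniform. It visits any given node outside the marked sets with probability at most $1/(gMM_0)$.

In the Yes case, take the sets $C_z$ of the selected states. They contain at most $k$ nodes, and they are hit within $10D\le\gamma L$ steps with probability $1-O(\gamma)$. So $F_1/L$ and $F_2$ are both at least $(1-O(\gamma))n$.

In the No case, let $|S|\le k$, and put $x_z=|S\cap C_z|/M$ for marked $z$. Then $\mathrm{cost}(x)\le1+3\gamma$. The other nodes of $S$ add at most $2/g$ to the hitting probability of the forward walk. Therefore
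$$F_1(S)/L\le F_2(S)\le(1-1/e+O(\gamma))\,n.$$
The implied constants are absolute, so a small enough $\gamma$ proves the theorem. □
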